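\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newcommand{\mb}{\mathbf}
\newcommand{\mbb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Ppeel}{P_{\mathrm{peel}}}
\newcommand{\Inst}{\mathsf{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Outer Channel of DNA-Based Data Storage:\\ The Cost of Decoding Substitutions like Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the outer channel of DNA-based data storage, each of $n$ strings arrives intact with probability $p_c$, is replaced by a uniformly random string with probability $p_s$, and is erased otherwise. The capacity does not distinguish substitutions from erasures. We ask whether decoding algorithms must, when one binary linear code is applied to each of the $w$ data columns and no checksum is added. Known polynomial-time decoders for general codes need $w$ to be linear in $n$.
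We first show that every code corrects substitutions up to its erasure threshold under peeling, on any Tanner graph of polynomial size, with no condition on cycles, degrees, expansion or hidden variables. At a fixed gap to the threshold, the decoder needs $O(\log n\log\log n)$ columns and time $n^{O(\log\log n)}$. For every low-density parity-check code of bounded degree, $O(\log n)$ columns and polynomial time suffice.
Next, assuming that learning parity with noise over large binary fields is hard, we show that Gaussian elimination has no such counterpart. For random linear codes with rate within $n^{-\Omega(1)}$ of $p_c$, polynomial-time decoding needs $w=\Omega(n)$ (within the range $w\ge2\log_2n$). When the order of the strings is known, the threshold is $w=(1\pm o(1))p_sn$, so the row length required by the Metzner--Kapturowski and basis-finding decoders is optimal. The proof uses a duality that exchanges row length and reception overhead.
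\end{abstract}

\section{Introduction}

A DNA-based storage system writes its data into many short strings and keeps them without order \cite{erlich}. An inner code protects each string. When the data is read, some strings are missing or are rejected by the inner decoder, and others are decoded to a wrong word without warning. An outer code across the strings has to repair both kinds of damage.

He \emph{et al.} \cite{he} modeled what the outer code sees as the \emph{outer channel}. Each of $n$ rows of $l$ bits is correct with probability $p_c$, erased with probability $p_e$, or replaced by a uniformly random different row with probability $p_s$. The rows are then shuffled. For $\beta=l/\log_2n>1$ they proved that the capacity is $p_c(1-1/\beta)$. In terms of capacity, a substitution therefore costs the same as an erasure.

Their proof uses exhaustive decoding of a random non-binary code. Their practical encoder is much simpler: it applies one binary linear code to each of $w$ data columns and appends an address to each row. They report two facts about this encoder.
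\begin{itemize}
\item \emph{Fact 1:} With their decoders for low-density parity-check (LDPC) codes, substitutions do more harm than erasures.
\item \emph{Fact 2:} The basis-finding algorithm (BFA) \cite{bfa}, which separates correct rows from wrong ones by linear algebra, performs well only if $l>p_sn$.
\end{itemize}

In this paper, we ask whether these facts are properties of the decoders or of the problem. That is, if the column code can be decoded efficiently from erasures, can it be decoded efficiently from the same number of substitutions, and how long must the rows be? The answer depends on how the erasures are decoded. If peeling suffices, nearly logarithmic rows are enough. If Gaussian elimination is needed, rows of linear length can be necessary.

\subsection{Related Work}

Metzner and Kapturowski \cite{mk} decode an arbitrary column code in polynomial time when the error rows are linearly independent. This requires $w$ to be at least the number of wrong rows. The BFA \cite{bfa} rests on the same independence. For shorter rows, the general problem is NP-complete in the worst case, and the known generic decoders take exponential time \cite{porwal}. With random codes it is a form of learning a subspace with noise \cite{dkl}. For the analogous problem over the reals, Hardt and Moitra \cite{hm} proved worst-case hardness at the corresponding threshold under the small-set expansion hypothesis. We know of no earlier average-case result that locates the threshold.

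Luby and Mitzenmacher \cite{lm} decode LDPC codes over large alphabets by accepting the symbols of a satisfied check. Shokrollahi and Wang \cite{sw} and Zhang and Pfister \cite{zp} pass lists of candidate values, and reach the erasure threshold of an LDPC ensemble. These are the results closest to ours. They use density evolution, which needs tree-like neighborhoods, and \cite[Theorem 2.1]{zp} bounds the symbol error rate of a long random code. False verifications caused by cycles are identified in \cite{zp} as a difficulty. Our bounds hold for each individual graph, at finite length, and for the frame error rate (FER). In exchange, our symbols grow with $n$, while theirs need not.

Other results convert erasure correction into error correction without giving an efficient decoder. Rudra and Uurtamo \cite{ru} treat random errors up to the minimum distance over large alphabets. The works \cite{hss,hkmu} compare general binary symmetric-output channels with the erasure channel under optimal decoding. Table~\ref{tab} summarizes the algorithmic results.

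\begin{table}[t]
\centering
\caption{Decoding a constant fraction of random row substitutions (the last two rows assume a fixed gap to the peeling threshold)}
\label{tab}
\renewcommand\arraystretch{1.3}
\begin{tabular}{|p{1.2cm}|p{2.2cm}|p{2.2cm}|p{1.5cm}|}
\hline
Work & Column code & Columns $w$ & Time\\\hline
\cite{mk,bfa} & general linear & about $p_sn$ & polynomial\\\hline
\cite{sw,zp} & LDPC ensembles (symbol error rate) & large constant & polynomial\\\hline
Thm.~\ref{thm:general} & any Tanner graph of polynomial size & $O(\log n\log\log n)$ & $n^{O(\log\log n)}$\\\hline
Thm.~\ref{thm:ldpc} & any bounded-degree LDPC code & $O(\log n)$ & polynomial\\\hline
\end{tabular}
\end{table}

We use several known ideas. Accepting rows that satisfy a linear relation comes from \cite{mk,lm}. Propagating families of small sets through a circuit, and simplifying a large family by a sunflower, follows Razborov \cite{razborov}, with the probabilistic sunflowers of Rossman \cite{rossman} and the spread families of \cite{alwz}. Holding back a few random rows is the sprinkling method of percolation theory.

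\subsection{Main Contributions}

This paper has two main contributions. The first is a general conversion of peeling decoders into decoders for substitutions. Let $\Ppeel(p)$ be the FER of peeling on a given Tanner graph when each code bit is received with probability $p$ and erased otherwise. The graph may have hidden variables. Theorems~\ref{thm:general} and~\ref{thm:ldpc} hold on the outer channel, and also on the \emph{ordered channel}, where the position of every row is known. Section~\ref{sec:model} gives the definitions. Below, $c$ is an absolute constant and $0<\epsilon,\gamma\le1/2$.

\begin{theorem}\label{thm:general}
Let the column code have a Tanner graph of size $M$. Put $\lambda=\ln\frac{M}{\epsilon\gamma}$ and
\[
B_1=\frac{c\lambda}{\epsilon}\ln\frac{\lambda}{\epsilon p_c}.
\]
If $w\ge B_1$, there is a randomized decoder with running time at most $2^{B_1}w$ such that, for every data matrix,
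\begin{equation}\label{eq:main}
\mathrm{FER}\le\frac2\epsilon\,\Ppeel\big((1-\epsilon)^2p_c\big)+\gamma .
\end{equation}
\end{theorem}

The bound does not depend on how $1-p_c$ is divided between erasures and substitutions. For fixed $\epsilon$ and $p_c$, with $M$ and $1/\gamma$ polynomial in $n$, we have $B_1=O(\log n\log\log n)$. Examples include Luby Transform (LT) codes \cite{lt} and polar codes designed for erasures \cite{arikan}. Both thus correct substitutions at every rate below $p_c$ without any change to the code.

\begin{theorem}\label{thm:ldpc}
Suppose that the Tanner graph has no hidden variables, and that each variable shares a check with at most $\Delta\ge2$ other variables. Put
\[
B_2=\frac{c\Delta^2\ln\Delta}{\epsilon^2p_c}\ln\frac{n}{\epsilon\gamma}.
\]
If $w\ge B_2$, there is a deterministic decoder with running time at most $2^{B_2}w$ that satisfies \eqref{eq:main}.
\end{theorem}

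For fixed $\Delta,\epsilon,p_c$ and $\gamma=1/n$, this is a polynomial-time decoder for every sufficiently large constant $\beta$. So for large $\beta$, Fact 1 is not forced by any bounded-degree LDPC code, as far as the peeling threshold is concerned.

Our second contribution shows that Fact 2 is forced for random linear codes. It assumes the hardness of learning parity with noise (LPN) over large binary fields, stated as Assumption~\ref{as:lpn} in Section~\ref{sec:hard}.

\begin{theorem}\label{thm:hard}
Fix $p_c,p_s>0$ and $0<\alpha\le1/3$. Let the $n\times k$ generator matrix and the data be uniformly random, with $k\le n$ and $w\ge2\log_2n$. Consider the ordered channel. Under Assumption~\ref{as:lpn}, every polynomial-time decoder has FER tending to $1$ in each of the following cases:
\begin{itemize}
\item[(i)] $k\ge\alpha n$ and $w\le n^{1-\alpha}$;
\item[(ii)] $k\ge p_cn-n^{1-\alpha}$ and $w\le(1-\alpha)p_sn$.
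\end{itemize}
On the other hand, if $k\le p_cn-n^{2/3}$ and $w\ge(1+\alpha)p_sn$, a polynomial-time decoder has FER tending to $0$.
\end{theorem}

The last statement is essentially that of \cite{mk}. Together with (ii), it gives a sharp computational threshold at $w=p_sn$ for these near-capacity rates. Exhaustive search succeeds with far shorter rows (Remark~\ref{rem:it}). On the outer channel we obtain the linear order, but not the constant.

\begin{corollary}\label{cor:outer}
There is $\sigma=\sigma(p_c,p_s)>0$ such that case (ii) of Theorem~\ref{thm:hard} holds on the outer channel with $w\le\sigma n$ in place of $w\le(1-\alpha)p_sn$.
\end{corollary}

The results have three limits. First, the time in Theorem~\ref{thm:general} is slightly superpolynomial, and the exponent in Theorem~\ref{thm:ldpc} is too large for practice. Second, the $\beta$ required by Theorem~\ref{thm:ldpc} grows as $\epsilon\to0$, so we do not claim to reach capacity at fixed $\beta$. Third,, like \cite{mk,bfa,lm,sw,zp}, we leave the encoder as it is. Spending $\log_2n+\omega(1)$ further bits of every row on a checksum would turn all substitutions into erasures.

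\subsection{Organization}

Section~\ref{sec:model} describes the model, and Section~\ref{sec:tools} gives two lemmas used by both decoders. Sections~\ref{sec:general}, \ref{sec:ldpc} and~\ref{sec:hard} prove the three theorems in order. Section~\ref{sec:concl} concludes. The appendix proves Corollary~\ref{cor:outer}.

\subsection{Notations}

Bold lowercase letters denote row vectors, bold uppercase letters denote matrices, and calligraphic letters denote sets and subspaces. We write $[n]=\{1,\ldots,n\}$, $\triangle$ for symmetric difference, and $\langle\cdot\rangle$ for linear span. A \emph{$p$-random subset} contains each element independently with probability $p$. For vectors $\mb g_i$ we write $\mb g(\mc S)=\sum_{i\in\mc S}\mb g_i$. A set $\mc S$ is \emph{independent modulo} a subspace $\mc W$ if $\mb g(\mc D)\notin\mc W$ for every nonempty $\mc D\subseteq\mc S$.

\section{System Model}\label{sec:model}

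The data is a matrix $\mb U\in\F^{k\times w}$. The column code has a generator matrix $\mb G$ with rows $\mb g_1,\ldots,\mb g_n\in\F^k$. The $i$-th stored row consists of the data part $\mb g_i\mb U$ and the address $i$, written in $\lceil\log_2n\rceil$ bits. Thus $l=w+\lceil\log_2n\rceil$. This is the encoder of \cite{he}.

The \emph{outer channel} treats the rows independently. It keeps a row with probability $p_c>0$, erases it with probability $p_e$, and replaces it by a uniformly random different $l$-bit word with probability $p_s$. It then shuffles the rows. The decoder discards invalid addresses and groups the remaining rows by address. An address may receive several rows.

The \emph{ordered channel} applies the same three operations to the $w$-bit data parts, and does not shuffle. It is the $2^w$-ary symmetric channel with erasures. We call the position of a row its address.

In both channels, let $\mc C\subseteq[n]$ be the set of indices of the rows that are kept. It is a $p_c$-random subset, and the decoder does not know it.

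A \emph{Tanner graph} for the code consists of:
\begin{itemize}
\item a set $\mc V\supseteq[n]$ of variables, each with a vector $\mb g_v\in\F^k$, where the variables outside $[n]$ are \emph{hidden};
\item a family of \emph{checks}, which are nonempty sets $\mc H\subseteq\mc V$ with $\mb g(\mc H)=\mb 0$;
\item a set $\mc I\subseteq\mc V$ of \emph{targets} whose vectors span $\F^k$, such as the information bits or all code bits.
\end{itemize}
Its size is $M=|\mc V|+\sum_{\mc H}|\mc H|$. Checks may be linearly dependent.

\emph{Peeling} starts from a set of known variables in $[n]$. Whenever a check has exactly one unknown variable, that variable becomes known. Peeling succeeds if all targets become known. We let $\Ppeel(p)$ be its failure probability from a $p$-random subset of $[n]$.

\section{Tests and Labelings}\label{sec:tools}

\subsection{Tests}

Both decoders maintain a subspace $\mc W\subseteq\F^k$, together with the values $\mb g\mb U$ for $\mb g$ in a basis of $\mc W$. They start from $\mc W=\{\mb 0\}$ and stop when $\mc W=\F^k$.

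Let $\mc D\subseteq[n]$ be nonempty with $\mb g(\mc D)\in\mc W$. A \emph{selection} on $\mc D$ chooses one received row at each address in $\mc D$. It \emph{passes} if its data parts sum to $\mb g(\mc D)\mb U$. To \emph{test} $\mc D$ is to examine all its selections. A passing selection is \emph{false} if it contains a substituted row. If there is no false selection, then some selection passes if and only if $\mc D\subseteq\mc C$, and that selection reveals $\mb g_i\mb U$ for all $i\in\mc D$.

\begin{lemma}\label{lem:test}
Fix $\mc D$ and condition on $\mc C$. In either channel, the expected number of selections on $\mc D$ is at most $3^{|\mc D|}$. The expected number of false selections is at most $3^{|\mc D|}2^{-w}$.
\end{lemma}

\begin{IEEEproof}
Fix $j$ distinct addresses and a data word for each. We claim that the expected number of $j$-tuples of substituted rows with these addresses and data is at most $(2\cdot2^{-w})^j$. Given $\mc C$, different rows are independent. In the outer channel, the expectation is at most $(n/(2^l-1))^j$, and $2^l-1\ge n2^{w-1}$. In the ordered channel, it is at most $(2^w-1)^{-j}$. This proves the claim.

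Now fix the $j$ addresses of $\mc D$ at which a selection uses substituted rows. There are $2^{wj}$ choices of their data. If $j\ge1$, exactly $2^{w(j-1)}$ of these choices pass. Summing $\binom{|\mc D|}{j}2^j$ over $j$ gives both bounds.
\end{IEEEproof}

\subsection{Complete Labelings}

The next lemma converts a state in which no short relation can be found into a failure of peeling. Put
\begin{equation}\label{eq:L}
L=\left\lceil\frac1\epsilon\ln\frac{2|\mc V|}{\epsilon}\right\rceil .
\end{equation}
Let $\mc A\subseteq[n]$ and let $\mc W$ be a subspace. A \emph{labeling} assigns to some of the variables $v$ a single set $\mc S_v\subseteq\mc A$ with
\begin{equation}\label{eq:label}
\mb g_v+\mb g(\mc S_v)\in\mc W .
\end{equation}
The labeling is \emph{complete} if the following hold.
\begin{itemize}
\item[(a)] Each $i\in\mc A$ has a label contained in $\{i\}$.
\item[(b)] If $v$ belongs to a check whose other variables all have labels of size at most $L$, then $v$ has a label, equal to the symmetric difference of those labels.
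\end{itemize}

\begin{lemma}\label{lem:stall}
Suppose that $\mc A$ has a complete labeling for some $\mc W\ne\F^k$. Then peeling from a $(1-\epsilon)$-random subset $\mc A'$ of $\mc A$ fails with probability at least $\epsilon/2$. Consequently, a $(1-\epsilon)p_c$-random subset $\mc A$ of $[n]$ has such a labeling with probability at most $\frac2\epsilon\Ppeel((1-\epsilon)^2p_c)$.
\end{lemma}

\begin{IEEEproof}
The probability that $\mc A'$ contains some label of size greater than $L$ is at most $|\mc V|(1-\epsilon)^L\le\epsilon/2$. Suppose that this does not happen. Then every variable known to peeling has a label contained in $\mc A'$. This holds at the start by (a). It is preserved by (b), because labels contained in $\mc A'$ have size at most $L$.

Since $\mc W\ne\F^k$, we can fix a target $v$ with $\mb g_v\notin\mc W$. If $v$ has a label, it is nonempty by \eqref{eq:label}, so it lies in $\mc A'$ with probability at most $1-\epsilon$. Peeling thus succeeds with probability at most $\epsilon/2+1-\epsilon$. The last statement follows by averaging over $\mc A$.
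\end{IEEEproof}

\section{Proof of Theorem \ref{thm:general}}\label{sec:general}

We may assume that every check has at most three variables. To arrange this, replace a check of size $d>3$ by a chain of $d-2$ checks, using $d-3$ partial sums as new hidden variables. Every old peeling step can be carried out along the chain, so $\Ppeel$ does not increase. The new graph has at most $M$ variables and at most $M$ checks. Also $k\le M$. With $L$ as in \eqref{eq:L}, put
\[
r=\left\lceil3\ln\frac{8M}{\gamma}\right\rceil,\quad
K=\left\lceil\frac{4rL}{\epsilon p_c}\right\rceil,\quad
N=2K^{2L}.
\]

\subsection{Decoding Scheme}

\emph{Lists:}
For the current $\mc W$, each variable $v$ gets a list $\mc L_v$ of distinct subsets of $[n]$. Initially, for $i\in[n]$, the list $\mc L_i$ contains $\{i\}$ if $\mb g_i\notin\mc W$ and $\emptyset$ otherwise. Hidden variables start with empty lists.

We then apply the following rule, in a fixed order. Take a check and one of its variables $v$. For each other variable of the check, take a set of size at most $L$ from its list. If the symmetric difference of these sets is independent modulo $\mc W$, add it to $\mc L_v$. We stop when nothing new can be added, or when some list is \emph{full}, meaning that it has $N$ members.

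Every $\mc S\in\mc L_v$ has size at most $2L$, is independent modulo $\mc W$, and satisfies $\mb g_v+\mb g(\mc S)\in\mc W$. The lists depend only on $\mc W$ and the graph. In particular, we build them without looking at which addresses were received.

\emph{Full lists:}
Suppose that $\mc L_v$ is full. Among the sets $\mc S_0$ contained in at least $NK^{-|\mc S_0|}$ members of $\mc L_v$, choose the first one of largest size. The empty set qualifies, so there is a choice. Let
\begin{equation}\label{eq:F}
\mc F=\{\mc S\setminus\mc S_0:\ \mc S_0\subseteq\mc S\in\mc L_v\},\qquad
\mb u=\mb g_v+\mb g(\mc S_0).
\end{equation}
Every $\mc P\in\mc F$ satisfies $\mb g(\mc P)\in\mb u+\mc W$. Since $|\mc F|\ge NK^{-2L}=2$, some member is nonempty. It is independent modulo $\mc W$, so $\mb u\notin\mc W$. Hence all members are nonempty. By the maximality of $\mc S_0$, every set $\mc J$ satisfies
\begin{equation}\label{eq:spread}
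|\{\mc P\in\mc F:\mc J\subseteq\mc P\}|\le K^{-|\mc J|}|\mc F| .
\end{equation}

The decoder is Algorithm~\ref{alg:general}. Each successful round increases $\dim\mc W$, so there are at most $M$ rounds.

\begin{algorithm}[t]
\caption{Decoding on an arbitrary Tanner graph}
\label{alg:general}
\begin{algorithmic}[1]
\REQUIRE The received rows and the graph.
\ENSURE $\mb U$, or `?'.
\STATE Draw an $\epsilon$-random set $\mc R\subseteq[n]$ of reserved addresses. Set $\mc W=\{\mb 0\}$.
\WHILE{$\mc W\ne\F^k$}
\STATE Build the lists for $\mc W$.
\IF{some list is full}
\STATE Form $\mc F$ and $\mb u$ by \eqref{eq:F}. Test $\mc P\cup\mc P'$ for the disjoint pairs $\mc P,\mc P'\in\mc F$. At the first pass, read off $\mb g(\mc P)\mb U$ and replace $\mc W$ by $\mc W+\langle\mb g(\mc P)\rangle=\mc W+\langle\mb u\rangle$.\label{ln:full}
\ELSE
\STATE In a fixed order, test the nonempty sets $\mc D\subseteq(\mc S\cup\mc S')\setminus\mc R$ with $\mb g(\mc D)\in\mc W$, where $\mc S$ and $\mc S'$ range over the members of all lists. At the first pass, replace $\mc W$ by $\mc W+\langle\mb g_i:i\in\mc D\rangle$.\label{ln:short}
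\ENDIF
\STATE If no selection passed, return `?'.
\ENDWHILE
\RETURN the matrix determined by the stored values.
\end{algorithmic}
\end{algorithm}

\begin{example}
Let $\mb g_1,\ldots,\mb g_5$ be $100,010,001,110,011$, with checks $\{1,2,4\}$ and $\{2,3,5\}$. Suppose that only row $2$ is substituted and that $\mc R=\emptyset$. Neither check has a correct selection. However, $\mc L_2$ contains both $\{1,4\}$ and $\{3,5\}$. Line~\ref{ln:short} therefore tests $\{1,3,4,5\}$, which passes and determines $\mb U$.
\end{example}

Line~\ref{ln:full} keeps only the value of $\mb u$, although it has learned that all rows of $\mc P\cup\mc P'$ are correct. This is essential to the proof. The next subspace does not depend on which pair passed, so the reserved rows can serve as independent randomness in every round.

\begin{lemma}\label{lem:spread}
An $\epsilon p_c$-random subset of $[n]$ contains two disjoint members of $\mc F$ with probability at least $1-\gamma/(4M)$.
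\end{lemma}

\begin{IEEEproof}
Let $\pi=\epsilon p_c/(2r)$, so that $\pi K\ge2L$. For a $\pi$-random set $\mc X$, put
\[
Z=\frac1{|\mc F|}\sum_{\mc P\in\mc F}\pi^{-|\mc P|}\,\mathbf 1\{\mc P\subseteq\mc X\}.
\]
Then $\mbb E Z=1$. By \eqref{eq:spread},
\begin{align*}
\mbb E Z^2&=\frac1{|\mc F|^2}\sum_{\mc P,\mc P'}\pi^{-|\mc P\cap\mc P'|}
\le\max_{\mc P}\sum_{\mc J\subseteq\mc P}(\pi K)^{-|\mc J|}\\
&\le\left(1+\frac1{2L}\right)^{2L}\le e .
\end{align*}
So $\mc X$ contains a member of $\mc F$ with probability at least $1/e$. An $(\epsilon p_c/2)$-random set can be coupled to contain $r$ independent copies of $\mc X$. It therefore contains no member with probability at most $(1-1/e)^r\le e^{-r/3}\le\gamma/(8M)$. Finally, split the $\epsilon p_c$-random set into two parts by fair coins, and apply this bound to each part.
\end{IEEEproof}

\subsection{Decoding Error Probability}

Let $\mc A=\mc C\setminus\mc R$. This is a $(1-\epsilon)p_c$-random set. Given $\mc A$, each other address belongs to $\mc C$ independently with probability
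\begin{equation}\label{eq:fresh}
\frac{\epsilon p_c}{1-(1-\epsilon)p_c}\ge\epsilon p_c .
\end{equation}

Define an \emph{ideal run} as follows. In Line~\ref{ln:full}, it always moves to $\mc W+\langle\mb u\rangle$. In Line~\ref{ln:short}, it uses the first candidate $\mc D$ contained in $\mc A$, and it \emph{stalls} if there is none. The ideal run, with all its lists, is a function of $\mc A$ alone. We bound the probabilities of four bad events.

\emph{The ideal run stalls.}
In the stalled round no list is full. Moreover, the union of any two listed sets contained in $\mc A$ is independent modulo $\mc W$. Two different members of one list have a symmetric difference $\mc D\ne\emptyset$ with $\mb g(\mc D)\in\mc W$. Hence each $\mc L_v$ has at most one member contained in $\mc A$. Take that member as the label of $v$.

Condition (a) holds by the initialization of the lists. In the situation of (b), the symmetric difference of the at most two other labels is independent modulo $\mc W$. It was therefore added to $\mc L_v$, and it is the label of $v$. The labeling is complete. By Lemma~\ref{lem:stall}, this event has probability at most $\frac2\epsilon\Ppeel((1-\epsilon)^2p_c)$.

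\emph{In some ideal round with a full list, $\mc C$ contains no two disjoint members of $\mc F$.}
Given $\mc A$, there are at most $M$ such families, and they are fixed. By \eqref{eq:fresh} and Lemma~\ref{lem:spread}, this event has probability at most $\gamma/4$.

\emph{Some candidate set of the ideal run has a false selection.}
Each round has at most $(MN)^22^{4L}$ candidate sets, each of size at most $4L$. They are fixed once $\mc C$ and $\mc R$ are given. Put
\[
T=M(MN)^26^{4L}.
\]
By Lemma~\ref{lem:test}, this event has probability at most $T2^{-w}$. That is at most $\gamma/4$ when $w\ge\log_2(4T/\gamma)$.

\emph{These sets have more than $4T/\gamma$ selections in total.}
By Lemma~\ref{lem:test} and Markov's inequality, this event has probability at most $\gamma/4$. We make the decoder return `?' if it exceeds this number of selections.

If none of the four events occurs, induction on the rounds shows that the decoder follows the ideal run and stores only correct values. It then returns $\mb U$, which proves \eqref{eq:main}.

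The running time is $w$ times a polynomial in $T/\gamma$. In particular, $\mc S_0$ is found by trying the subsets of the $N$ listed sets. Finally, $L=O(\lambda/\epsilon)$ and $K=O(\lambda^2/(\epsilon^2p_c))$, so
\[
\log(T/\gamma)=O\left(\frac\lambda\epsilon\ln\frac{\lambda}{\epsilon p_c}\right).
\]
This completes the proof.

\begin{remark}
At a higher cost, the decoder need not know the graph. Test all $\mc D\subseteq\{i:\mb g_i\notin\mc W\}$ with $1\le|\mc D|\le4L$ and $\mb g(\mc D)\in\mc W$. If none of these sets lies in $\mc C$, each variable has at most one set of size at most $2L$ in $\{i\in\mc C:\mb g_i\notin\mc W\}$ that satisfies \eqref{eq:label}. These sets form a complete labeling for $\mc C$. Thus, for fixed $\epsilon$ and $\gamma=1/n$, one decoder with $w=O(\log^2n)$ and time $n^{O(\log n)}$ satisfies \eqref{eq:main} for all Tanner graphs of the code up to a given polynomial size.
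\end{remark}

\section{Proof of Theorem \ref{thm:ldpc}}\label{sec:ldpc}

Here $\mc V=[n]$, and we do not split the checks. Call two variables adjacent if they share a check. This graph has maximum degree at most $\Delta$, and every check has at most $\Delta+1$ variables. With $L$ as in \eqref{eq:L}, put
\[
s=\left\lceil\frac{\Delta L+\ln(4n^2/\gamma)}{\epsilon p_c}\right\rceil,\qquad
m=(\Delta+1)(s+\Delta L).
\]
A set is \emph{local} if it is contained in a connected set of at most $m$ variables. A connected set of size $j$ is the vertex set of a walk of length $2(j-1)$. Hence there are at most $n(2\Delta^2)^m$ local sets, and they can be enumerated through these walks.

\subsection{Decoding Scheme}

The decoder is Algorithm~\ref{alg:ldpc}. The main task is to show that local sets suffice, even when peeling recovers a variable only through a long derivation with many cancellations.

\begin{algorithm}[t]
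\caption{Decoding a bounded-degree LDPC code}
\label{alg:ldpc}
\begin{algorithmic}[1]
\REQUIRE The received rows and the graph.
\ENSURE $\mb U$, or `?'.
\STATE Set $\mc W=\{\mb 0\}$.
\WHILE{$\mc W\ne\F^k$}
\STATE In a fixed order, test the local sets $\mc D$ such that $\mb g(\mc D)\in\mc W$ and $\mb g_i\notin\mc W$ for some $i\in\mc D$.
\STATE At the first pass, replace $\mc W$ by $\mc W+\langle\mb g_i:i\in\mc D\rangle$. If no selection passes, return `?'.
\ENDWHILE
\RETURN the matrix determined by the stored values.
\end{algorithmic}
\end{algorithm}

The ideal run now accepts a candidate $\mc D$ exactly when $\mc D\subseteq\mc C$. It is a function of $\mc C$. Its final subspace $\mc W^*$ has the following property:
\begin{equation}\label{eq:closed}
\begin{gathered}
\text{if $\mc D\subseteq\mc C$ is local and $\mb g(\mc D)\in\mc W^*$,}\\
\text{then $\mb g_i\in\mc W^*$ for all $i\in\mc D$.}
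\end{gathered}
\end{equation}
Put $T=n^2(6\Delta^2)^m$, and let the decoder stop if it exceeds $4T/\gamma$ selections. By Lemma~\ref{lem:test}, if $w\ge\log_2(4T/\gamma)$, the decoder follows the ideal run with correct values except with probability $\gamma/2$. We have
\[
\log(T/\gamma)=O(m\ln\Delta)=O\left(\frac{\Delta^2\ln\Delta}{\epsilon^2p_c}\ln\frac n{\epsilon\gamma}\right),
\]
which gives the stated row length and running time. It remains to bound $\mbb P(\mc W^*\ne\F^k)$.

\subsection{An Auxiliary Chain}

For the analysis only, let $\mc A$ be a $(1-\epsilon)$-random subset of $\mc C$, so that \eqref{eq:fresh} applies. We define subspaces $\{\mb 0\}=\mc W_0\subsetneq\mc W_1\subsetneq\cdots$ that depend only on $\mc A$.

Given $\mc W_j\ne\F^k$, label each $i\in\mc A$ by $\{i\}$ if $\mb g_i\notin\mc W_j$, and by $\emptyset$ otherwise. Then repeat the following step, in a fixed order, for as long as possible. Take a check with exactly one unlabeled variable $v$, all of whose other variables have labels of size at most $L$. Label $v$ by the symmetric difference of those labels. Call $v$ \emph{derived}, and call the other variables its \emph{parents}. Derived variables lie outside $\mc A$. All labels have size at most $\Delta L$ and satisfy \eqref{eq:label} for $\mc W_j$.

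Suppose that some fully labeled check has labels whose symmetric difference $\mc D_j$ is nonempty. Take the first such check $\mc H_j$, and set
\[
\mc W_{j+1}=\mc W_j+\langle\mb g_i:i\in\mc D_j\rangle .
\]
Then $\mb g(\mc D_j)\in\mc W_j$ and $\mc W_{j+1}\ne\mc W_j$. If there is no such check, the chain stops, and the labeling is complete. By Lemma~\ref{lem:stall}, the chain reaches $\F^k$ except with probability $\frac2\epsilon\Ppeel((1-\epsilon)^2p_c)$.

Consider the labeling at stage $j$. If $v$ is derived and $i\in\mc S_v$, then $i$ lies in the label of some parent of $v$. Following such parents gives a path from $v$ to $i$ on which every label contains $i$. Fix one such path for each pair $(v,i)$, taking the trivial path if $v=i$. For $\mc B\subseteq\mc S_v$, let $\mc T_j(v,\mc B)$ consist of $v$ and the paths from $v$ to the elements of $\mc B$. This set is connected. Its \emph{interior} is $\mc T_j(v,\mc B)\setminus(\mc B\cup\{v\})$. The interior consists of derived variables that were labeled before $v$.

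Given $\mc A$, there are at most $n^22^{\Delta L}$ triples $(j,v,\mc B)$. By \eqref{eq:fresh}, except with probability
\[
n^22^{\Delta L}e^{-\epsilon p_cs}\le\gamma/4,
\]
every interior with at least $s$ elements meets $\mc C$. Assume that this is so.

\begin{claim}\label{cl:chain}
If $\mc W_j\subseteq\mc W^*$ and $\mc W_{j+1}$ is defined, then $\mc W_{j+1}\subseteq\mc W^*$.
\end{claim}

\begin{IEEEproof}
For each labeled $v$ at stage $j$, let
\[
\mc B_v=\{i\in\mc S_v:\mb g_i\notin\mc W^*\}.
\]
We prove two statements by induction on the order of labeling:
\begin{itemize}
\item[(I)] $|\mc T_j(v,\mc B_v)|\le s+\Delta L$;
\item[(II)] if $v$ is derived and $v\in\mc C$, then $\mc B_v=\emptyset$.
\end{itemize}
If (I) fails, the interior has at least $s$ elements, so it contains some $v'\in\mc C$. This earlier derived variable lies on the path to some $i\in\mc B_v$. Then $i\in\mc B_{v'}$, which contradicts (II) for $v'$.

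For (II), the set $\mc D=\mc B_v\cup\{v\}$ is contained in $\mc C$, and it is local by (I). Since $v\notin\mc A$, we have $v\notin\mc B_v$. So \eqref{eq:label} and $\mc W_j\subseteq\mc W^*$ give $\mb g(\mc D)\in\mc W^*$. By \eqref{eq:closed}, $\mc B_v$ is empty. This completes the induction.

Now let $\mc D=\{i\in\mc D_j:\mb g_i\notin\mc W^*\}$. It is contained in $\bigcup_{v\in\mc H_j}\mc T_j(v,\mc B_v)$, which is connected and has at most $m$ elements by (I). Also $\mc D\subseteq\mc C$ and $\mb g(\mc D)\in\mc W^*$. By \eqref{eq:closed}, $\mc D$ is empty.
\end{IEEEproof}

By Claim~\ref{cl:chain}, $\mc W^*$ contains the whole chain. Adding the probabilities of the exceptional events proves \eqref{eq:main}, and hence Theorem~\ref{thm:ldpc}.

\section{Proof of Theorem \ref{thm:hard}}\label{sec:hard}

An LPN sample over $\mbb F_{2^m}$, with dimension $d$, uniform secret $\mb s$ and noise rate $\eta$, is a pair $(\mb a,b)$. The vector $\mb a\in\mbb F_{2^m}^d$ is uniform. With probability $1-\eta$ we have $b=\mb a\cdot\mb s$. Otherwise the sample is \emph{noisy}, and $b$ is uniform. Hardness assumptions of the following kind over large fields are used in cryptography; see, e.g., \cite{ips}.

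\begin{assumption}\label{as:lpn}
For every fixed $0<\eta<1$ and every polynomially bounded $m=m(d)$, circuits of size polynomial in $d$ recover $\mb s$ from polynomially many samples with probability $d^{-\omega(1)}$.
\end{assumption}

We first fix the numbers of correct and substituted rows. The distribution $\Inst(k,w;n_c,n_s)$ is defined as follows. Put $N=n_c+n_s$. Choose $\mb G\in\F^{N\times k}$, $\mb U\in\F^{k\times w}$ and a set $\mc E\subseteq[N]$ of size $n_s$ uniformly. Let $\mb E\in\F^{N\times w}$ have uniform rows on $\mc E$ and zero rows elsewhere. The instance is $(\mb G,\mb Y)$, where $\mb Y=\mb G\mb U+\mb E$. It is \emph{regular} if $\mb E$ has rank $w$ and the rows of $\mb G$ outside $\mc E$ have rank $k$.

\subsection{Exchanging Row Length and Overhead}

The \emph{overhead} of an instance is $n_c-k$. The next lemma exchanges it with the number of columns, and exchanges correct rows with substituted rows.

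\begin{lemma}[duality]\label{lem:dual}
Let $k\le n_c$ and $w\le n_s$. Suppose that an algorithm finds $\mc E$ with probability $\rho$ on $\Inst(k,w;n_c,n_s)$ conditioned on regularity. With one call to it and polynomial additional time, one can find the error set of
\[
\Inst(n_s-w,\ n_c-k;\ n_s,\ n_c)
\]
with probability at least $\rho/64$.
\end{lemma}

\begin{IEEEproof}
Let $\Sigma(\mc E;k,w)$ be the family of subspaces $\mc S\subseteq\F^N$ of dimension $k+w$ whose projection onto the coordinates outside $\mc E$ has dimension $k$.

Fix $\mc E$. The map $(\mb G,\mb U,\mb E)\mapsto[\mb G\ \mb Y]$ is a bijection from the regular triples onto the \emph{admissible} ordered bases of the members of $\Sigma(\mc E;k,w)$. Here a basis is admissible if its first $k$ vectors have independent projections outside $\mc E$. Every member has the same number of admissible bases. So a regular instance is a uniform admissible basis of a uniform member of $\Sigma(\mc E;k,w)$. A uniform ordered basis is admissible with probability
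\[
\prod_{j=0}^{k-1}\frac{2^{k+w}-2^{w+j}}{2^{k+w}-2^j}\ge\prod_{i\ge1}(1-2^{-i})>\frac14 .
\]

For $\mc S\in\Sigma(\mc E;k,w)$, the vectors of $\mc S$ supported on $\mc E$ form a space of dimension $w$. The projection of $\mc S^\perp$ onto $\mc E$ is the orthogonal complement of that space in $\F^{\mc E}$, so it has dimension $n_s-w$. Also $\dim\mc S^\perp=(n_s-w)+(n_c-k)$. The same argument applies in reverse. Therefore $\mc S\mapsto\mc S^\perp$ is a bijection
\[
\Sigma(\mc E;k,w)\longleftrightarrow\Sigma([N]\setminus\mc E;\ n_s-w,\ n_c-k).
\]

Now take an instance of the second distribution. By the same infinite product, it is regular with probability at least $1/16$. Compute the orthogonal complement of its column space, choose a uniform ordered basis, and run the given algorithm on this basis. Conditioned on regularity and admissibility, the algorithm receives exactly its regular input distribution. Output the complement of the set that it returns.
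\end{IEEEproof}

\subsection{Reduction from LPN}

The next lemma is a routine expansion of field elements into bits.

\begin{lemma}\label{lem:embed}
Fix $\sigma>0$ and $0<\alpha<1$. Let $k,n_c,n_s\in[\sigma n,n]$ and $w\le2n^{1-\alpha}$. Under Assumption~\ref{as:lpn}, every polynomial-size circuit finds $\mc E$ in $\Inst(k,w;n_c,n_s)$ with probability $o(1)$.
\end{lemma}

\begin{IEEEproof}
Take $m=\lceil2n^{1-\alpha}\rceil$ and $d=\lfloor n^{\alpha/2}\rfloor$. Then $w\le m$, and $dm\le k$ for large $n$. Draw $N$ LPN samples with noise rate $\sigma/2$. By replacing further labels with uniform elements, raise the noise rate to $n_s/N$. The number of noisy samples is then $n_s$ with probability at least $1/(N+1)$, since $n_s$ is its most likely value. Condition on this event.

For a sample $(\mb a,b)$, let $\mb g$ consist of the $dm$ bits of $\mb a$ and $k-dm$ new uniform bits. Let $\mb y$ be the first $w$ bits of $b$. The map $\mb a\mapsto\mb a\cdot\mb s$ is $\F$-linear. So there is a matrix $\mb U_{\mb s}$ with $\mb y=\mb g\mb U_{\mb s}$ for all noiseless samples. For noisy samples, $\mb y$ is uniform. Add $\mb g\mb U'$ to each $\mb y$, using one uniform matrix $\mb U'$. The result has distribution $\Inst(k,w;n_c,n_s)$, and $\mc E$ is the set of noisy samples.

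Given $\mc E$, the $n_c$ noiseless equations determine $\mb s$ with probability $1-o(1)$. If $\mc E$ is found with probability bounded away from zero for infinitely many $n$, then $\mb s$ is found with probability $\Omega(1/n)=d^{-O(1)}$. This contradicts Assumption~\ref{as:lpn}.
\end{IEEEproof}

\begin{proposition}\label{prop:hard}
Fix $\sigma>0$ and $0<\alpha<1$. Let $n_c,n_s\in[\sigma n,n]$, $k\le n$ and $w\ge2\log_2n$. Under Assumption~\ref{as:lpn}, every polynomial-size circuit recovers $\mb U$ from $\Inst(k,w;n_c,n_s)$ with probability $o(1)$ in each of the following cases:
\begin{itemize}
\item[(a)] $k\ge\sigma n$ and $w\le2n^{1-\alpha}$;
\item[(b)] $n_s-w\ge\sigma n$ and $n_c-k\le2n^{1-\alpha}$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
Except with probability $n2^{-w}\le1/n$, the set $\mc E$ is the set of nonzero rows of $\mb Y-\mb G\mb U$. So recovering $\mb U$ yields $\mc E$. Case (a) now follows from Lemma~\ref{lem:embed}.

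In case (b), suppose that the success probability is bounded away from zero for infinitely many $n$. The matrix $\mb E$ has rank $w$ except with probability $2^{w-n_s}=o(1)$. The rows of $\mb Y$ in $\mc E$ carry no information on $\mb U$. Hence, if the rows of $\mb G$ outside $\mc E$ have rank less than $k$, any decoder succeeds with probability at most $2^{-w}$.

It follows that $k\le n_c$, and that $\mc E$ is found with probability bounded away from zero conditioned on regularity. Lemma~\ref{lem:dual} then gives an algorithm for instances of dimension $n_s-w\ge\sigma n$ with $n_c-k\le2n^{1-\alpha}$ columns. This contradicts Lemma~\ref{lem:embed}.
\end{IEEEproof}

\subsection{Completing the Proof}

In the ordered channel, replace the uniform nonzero error rows by uniform rows. This changes any probability by at most $n2^{-w}\le1/n$. With probability $1-o(1)$, the numbers $n_c$ and $n_s$ of correct and substituted rows are within $n^{1-\alpha}$ of $p_cn$ and $p_sn$.

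Suppose that a decoder succeeds with probability bounded away from zero for infinitely many $n$. Then it also does so conditioned on some such pair $(n_c,n_s)$. Its conditional input can be produced from $\Inst(k,w;n_c,n_s)$ by inserting erased rows, with uniform generator vectors, at random positions. In case (i) this contradicts Proposition~\ref{prop:hard}(a). In case (ii), we have $n_c-k\le2n^{1-\alpha}$ and $n_s-w\ge\alpha p_sn-n^{1-\alpha}$, which contradicts Proposition~\ref{prop:hard}(b).

For the last statement of the theorem, we recall the argument of \cite{mk}. With probability $1-o(1)$, we have $n_c\ge k+n^{2/3}/2$ and $n_s\le w-\alpha p_sn/2$. Then, with probability $1-o(1)$, the error rows are linearly independent, and the vectors $\mb g_i$ of the correct rows span $\F^k$ even after any one of them is removed. In that case, a received row $(\mb g_i,\mb y_i)$ belongs to a linear dependency among the received rows if and only if it is correct. Gaussian elimination finds these rows and then $\mb U$. This completes the proof.

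\begin{remark}\label{rem:it}
The obstacle in Theorem~\ref{thm:hard} is computational. Let the code restricted to the correct rows have dimension $k$ and minimum distance $d_0$. Suppose that $\mb U'\ne\mb U$ agrees with at least $n_c$ received rows, namely with a set $\mc A$ of correct rows and a set $\mc B$ of substituted rows. By the Singleton bound, the codewords that vanish on $\mc A$ form a space of dimension at most $n_c-|\mc A|-d_0+1\le|\mc B|-d_0+1$. A union bound over $\mc A\cup\mc B$ and $\mb U'$ shows that, for uniform error rows, this happens with probability at most $2^{n-w(d_0-1)}$.

For a random code with $k\le p_cn-n^{2/3}$, we have $d_0=\Omega(n^{2/3}/\log n)$ with probability $1-o(1)$. Exhaustive search then succeeds as soon as $w\ge\sqrt n$. If $k/n$ is a constant below $p_c$, then $d_0=\Omega(n)$, and $w\ge2\log_2n$ suffices.
\end{remark}

\section{Conclusions}\label{sec:concl}

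We studied when the equal cost of substitutions and erasures on the outer channel carries over to decoding algorithms for column-wise binary codes. At a fixed gap below the peeling threshold, it does so for every Tanner graph of polynomial size, with $O(\log n\log\log n)$ columns and time $n^{O(\log\log n)}$. For every bounded-degree LDPC code, $O(\log n)$ columns and polynomial time suffice. For random linear codes near capacity, Assumption~\ref{as:lpn} forces rows of linear length, and on the ordered channel the threshold is $p_sn$.

Three questions remain open. Can the factor $\log\log n$ be removed from Theorem~\ref{thm:general}? Does Theorem~\ref{thm:ldpc} hold with a number of columns that is independent of $n$? For random codes at a fixed gap to capacity, where between $n^{1-\alpha}$ and $p_sn$ does the computational threshold lie?

\appendices
\section{Proof of Corollary \ref{cor:outer}}

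Replace the data part of every substituted row by a uniform word, keeping the address at which it lands. This changes any probability by at most $n2^{-w}$.

Let $\mc N$ be the set of valid addresses that receive exactly one row. Let $n_c$ and $n_s$ be the numbers of addresses in $\mc N$ whose row is correct and substituted, respectively. A given row lands at a given foreign address with probability between $p_s/(2n)$ and $(1+o(1))p_s/n$. So both $n_c$ and $n_s$ have expectation at least $3\sigma n$, for some $\sigma=\sigma(p_c,p_s)>0$ and all large $n$. Changing the fate of one row changes each count by at most two. By the bounded differences inequality, with probability $1-o(1)$,
\[
n_c,n_s\ge2\sigma n\quad\text{and}\quad|\mc C|\le p_cn+n^{1-\alpha}.
\]

Suppose that a decoder succeeds with probability bounded away from zero for infinitely many $n$. Condition on $\mc N$, on $n_c$ and $n_s$, and on the numbers of correct and substituted rows at every address outside $\mc N$. Choose a conditioning that satisfies the inequalities above and keeps the success probability bounded away from zero. By symmetry, the substituted addresses in $\mc N$ still form a uniform subset of size $n_s$. Let $k_0=|\mc C|-n_c$ be the number of correct rows outside $\mc N$. Then
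\begin{equation}\label{eq:over}
n_c-(k-k_0)=|\mc C|-k\le2n^{1-\alpha}.
\end{equation}
In particular, $k-k_0=\Omega(n)$.

We produce the conditional input from an instance of $\Inst(k-k_0,w;n_c,n_s)$ as follows.
\begin{enumerate}
\item Place the rows of the instance at the addresses in $\mc N$. Extend each generator vector by $k_0$ uniform bits.
\item Give the $k_0$ addresses in $\mc C\setminus\mc N$ the $k_0$ new unit vectors, and give their correct rows zero data. Give all remaining addresses uniform generator vectors.
\item Give the substituted rows outside $\mc N$ uniform data, and add the erased rows.
\item Add $\mb g_i\mb U'$ to every row at a valid address $i$, using one uniform $\mb U'\in\F^{k\times w}$. Multiply all generator vectors by one uniform invertible matrix. Shuffle the rows.
\end{enumerate}
The result has the required conditional distribution, except that the $k_0$ vectors in Step 2 are conditioned to be independent. This changes any probability by at most $2^{k_0-k}=o(1)$.

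Undoing Step 4 on the output of the decoder recovers the data matrix of the instance. Since $n_s-w\ge\sigma n$ and \eqref{eq:over} holds, this contradicts Proposition~\ref{prop:hard}(b).

\end{document}
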